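\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem*{thm}{Theorem}
\newtheorem*{cor}{Corollary}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\CH}{\mathrm{CH}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\cond}{cond}

\title{A Short Analysis of a Block-Preconditioner for the Linearized
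Phase-Field Crystal Equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the spectral and convergence results of Praetorius
and Voigt for their block-preconditioner for the Phase Field Crystal (PFC)
equation and for its Cahn-Hilliard variant. As in their analysis, the mobility
is constant, the cubic term is linearized at a constant density, and inner
systems are solved exactly. The eigenvalues are read off from a row and a
column that system and preconditioner have in common. The critical timestep
widths follow by completing squares. Below these widths, the Cayley-Hamilton
theorem shows that the asymptotic convergence factor of ideal GMRES on any
bounded range of frequencies equals the factor predicted by the spectrum.
Pseudospectra, conformal maps and machine computations are not needed. The
upper bound carries over to finite element matrices on arbitrary conforming
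meshes.
\end{abstract}

\section{Introduction}
The Phase Field Crystal (PFC) model \cite{Elder} describes a crystal by a
density field that obeys a parabolic equation of sixth order. For finite
element computations the equation is split into three equations of second
order \cite{Backofen}, and every timestep requires the solution of a
non-symmetric $3\times3$ block system.

Building on work for the Cahn-Hilliard equation \cite{Boyanova}, Praetorius and
Voigt \cite{PV} constructed a preconditioner $\bP$ for this system and a cheaper
variant $\bP_\CH$; see also \cite{Thesis}, and \cite{APFC} for a related model.
Their paper has no statement labelled as a theorem. Its main theoretical result
is the analysis of the constant coefficient problem in
\cite[Section 6]{PV}.\footnote{Sections and lemmas of \cite{PV} are numbered as
in the arXiv version.} The preconditioned Fourier symbol has the eigenvalues
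$1,1,\lambda$, with an explicit rational function $\lambda$ of the frequency.
Below explicit critical timestep widths the spectrum is a positive interval.
This interval gives a lower bound for the convergence factor of ideal GMRES. As
the symbol is not normal, the upper bound is obtained there by computing
pseudospectra, enclosing them in polygons and evaluating Schwarz-Christoffel
maps, for selected parameter values.

The tools we use in place of this are known. Keller, Gould and Wathen
\cite{KGW} showed for constraint preconditioners that blocks copied from the
system matrix produce a multiple eigenvalue $1$. Removing such an eigenvalue by
a factor of the residual polynomial is the method of Campbell, Ipsen, Kelley and
Meyer \cite{CIKM}. The closest earlier work on this step is that of Southworth,
Sivas and Rhebergen \cite[Section 2.2.4]{SSR}, who use the factor $1-z$ to reduce
$2\times2$ block-preconditioners to their Schur complements. Splitting a finite
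element system into small blocks by discrete eigenfunctions is used for the
Cahn-Hilliard equation in \cite{BDS}. Lemma \ref{lem:ch} below adapts the
argument of Pearson and Wathen \cite{PW}, see also
\cite[Lemma 3.1]{Bergermann}.

In this paper we observe that the zero pattern of the PFC symbols already
determines both the spectrum and the convergence factor. We never compute the
preconditioned symbol, its eigenvectors or its resolvent. The resulting upper
bound has the same rate as the lower bound and holds for all parameters below
the critical timestep widths. We also treat the two auxiliary lemmas of
\cite[Section 4]{PV}. One of them reduces to a single identity. The other is
false in the form in which it is applied there, and we prove a corrected version
under a timestep restriction. The main result depends on neither.

Sections \ref{sec:model} and \ref{sec:discrete} fix the model and its
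discretization. Section \ref{sec:precon} recalls the preconditioners and deals
with the auxiliary lemmas. The proof of the main result consists of Section
\ref{sec:krylov} and Sections \ref{sec:critical}--\ref{sec:factor}, and it is
transferred to finite element matrices in Section \ref{sec:fem}. Section
\ref{sec:example} verifies the convergence factors of an example from \cite{PV}
by hand, and Section \ref{sec:conclusion} concludes.

\section{Modelling}\label{sec:model}
With unit mobility, the split PFC equation for the order parameter $\psi$ is
\[
\mu=\psi^3+(1+r)\psi+2\Delta\psi+\Delta\omega,\qquad
\partial_t\psi=\Delta\mu,\qquad \omega=\Delta\psi,
\]
where $r\in\R$. On bounded domains we take periodic or homogeneous Neumann
boundary conditions. Following \cite[Section 6.1]{PV}, we replace $\psi^3$ by
$3\bar\psi^2\psi-2\bar\psi^3$ with a constant $\bar\psi\in\R$. The linear
operator then depends on $r$ and $\bar\psi$ only through
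\[
c:=1+r+3\bar\psi^2 .
\]
An explicit treatment of $\psi^3$ gives the same operator as $\bar\psi=0$.

\section{Discrete equations}\label{sec:discrete}
Let $\bM,\bK\in\R^{n\times n}$ be the mass and stiffness matrices of a
conforming finite element space. We use only that $\bM$ is symmetric positive
definite and $\bK$ is symmetric positive semidefinite. A backward Euler step of
width $\tau>0$ for $(\mu,\psi,\omega)$ has the matrix
\[
\bA=\begin{bmatrix}
\bM&2\bK-c\bM&\bK\\ \tau\bK&\bM&0\\ 0&\bK&\bM
\end{bmatrix}
\]
and a right-hand side whose third block is zero. Put $\bB:=\bK\bM^{-1}\bK$. By
the spectral theorem there are an invertible matrix $\bV$ and numbers
$\xi_1,\dots,\xi_n\ge0$ with
\begin{equation}\label{eq:modes}
\bV^\top\bM\bV=\bI,\quad \bV^\top\bK\bV=\diag(\xi_j),
\quad\text{and hence}\quad
\bM^{-1}=\bV\bV^\top,\quad \bV^\top\bB\bV=\diag(\xi_j^2).
\end{equation}
In this basis $\bM,\bK,\bB$ act as the scalars $1,\xi,\xi^2$ with $\xi=\xi_j$.
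The Fourier symbols of the continuous operators arise from the same
substitution with $\xi=|\mathbf{k}|^2$, where $\mathbf{k}$ is the wave vector.

\section{Preconditioning the linear system}\label{sec:precon}
Let $\delta:=\sqrt\tau$ and $\varepsilon:=\sqrt\delta$, and define
\begin{align*}
\bS&:=\bM-2\delta\bK+\delta\bB, & s(\xi)&:=1-2\delta\xi+\delta\xi^2,\\
\bS_\CH&:=\bM+2\varepsilon\bK+\delta\bB, & s_\CH(\xi)&:=(1+\varepsilon\xi)^2 .
\end{align*}
A subscript $\bullet$ stands for either no subscript or $\CH$. The two
preconditioners of \cite{PV} are\footnote{This is the definition
$\bP_\CH=\bP(\bS_\CH)$ of \cite[Section 4.2]{PV}. It gives
$-2\delta^{-1/2}\bK-\bB$ in position $(1,2)$, in agreement with the eigenvalue
formula stated there. The coefficient $-2\sqrt\delta$ in the expanded matrix of
\cite{PV} is a misprint.}
\[
\bP_\bullet:=\begin{bmatrix}
\bM&\delta^{-1}(\bM-\bS_\bullet)&0\\
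\tau\bK&\delta\bK+\bS_\bullet&0\\
0&\bK&\bM
\end{bmatrix}.
\]
They act from the right, so GMRES is applied to
$\bQ_\bullet:=\bA\bP_\bullet^{-1}$. The next two subsections compare $\bS$ with
its approximations and are not used later.

\subsection{The diagonal approximation}
Let $\bM_D:=\diag(\bM)$ and $\bS_D:=\bM-2\delta\bK+\delta\bK\bM_D^{-1}\bK$.
Denote the extreme eigenvalues of $\bM_D^{-1}\bM$ by $m_-$ and $m_+$. This
matrix has trace $n$, so $0<m_-\le1\le m_+$.

\begin{lem}\label{lem:diag}
If $\delta<m_-$, every eigenvalue of $\lambda\bS_D\bx=\bS\bx$ satisfies
\[
\frac{1-\delta}{m_+-\delta}\le\lambda\le\frac{1-\delta}{m_--\delta}.
\]
\end{lem}
\begin{proof}
Write $\preceq$ for the order of quadratic forms. From
$m_-\bM^{-1}\preceq\bM_D^{-1}\preceq m_+\bM^{-1}$ we get
$(m_--1)\delta\bB\preceq\bS_D-\bS\preceq(m_+-1)\delta\bB$. The identity
$s(\xi)=(1-\delta\xi)^2+(1-\delta)\delta\xi^2$ and \eqref{eq:modes} show that
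$\bS$ is positive definite and $\delta\bB\preceq\bS/(1-\delta)$. Together,
$(m_--\delta)\bS\preceq(1-\delta)\bS_D\preceq(m_+-\delta)\bS$.
\end{proof}

\begin{rem}
Lemma 1 of \cite{PV} is applied there in the form $\lambda\in[m_-,m_+]$, which
does not hold in general. For linear elements on a uniform mesh of an interval,
$[m_-,m_+]=[\frac12,\frac32]$. If $h$ is the mesh width, the vector
$\bx=(1,-1,1,\dots)^\top$ satisfies $\bM_D\bx=2\bM\bx$ and
$\bK\bx=12h^{-2}\bM\bx$. For $\delta<\frac12$ and $h^2=12\delta$ it is therefore
an eigenvector with $\lambda=(1-\delta)/(\frac12-\delta)>2$. This attains the
upper bound of Lemma \ref{lem:diag} and diverges as $\delta\nearrow m_-$.
\end{rem}

\subsection{The Cahn-Hilliard approximation}
The following statement is \cite[Lemma 2]{PV}.

\begin{lem}\label{lem:ch}
For every $\delta>0$, the eigenvalues of $\lambda\bS_\CH\bx=\bS\bx$ lie in
$[(1-\sqrt\delta)/2,\,1]$.
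\end{lem}
\begin{proof}
By \eqref{eq:modes} they are the values at $\xi=\xi_j\ge0$ of
\[
\frac{s(\xi)}{s_\CH(\xi)}
=\frac{1-\varepsilon}{2}+\frac{1+\varepsilon}{2}
\left(\frac{1-\varepsilon\xi}{1+\varepsilon\xi}\right)^2,
\]
and the square lies in $[0,1]$.
\end{proof}

\section{Convergence analysis of the Krylov-subspace method}\label{sec:krylov}
All norms are Euclidean vector norms or the induced matrix norms. Let $\Pi_k$ be
the set of real polynomials $q$ of degree at most $k$ with $q(0)=1$. The
residuals of GMRES without restarts, applied to a matrix $\bQ$, satisfy
$\|\br_k\|=\min_{q\in\Pi_k}\|q(\bQ)\br_0\|$. Ideal GMRES minimizes $\|q(\bQ)\|$
instead.

Apart from basic linear algebra we quote one fact, the extremal property of
Chebyshev polynomials \cite[Section 6.11]{Saad}. For an interval
$\Lambda=[\lambda_-,\lambda_+]\subset(0,\infty)$ and $k\ge0$, with $0^0:=1$,
\begin{equation}\label{eq:cheb}
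\min_{q\in\Pi_k}\max_{z\in\Lambda}|q(z)|
=\frac{2\rho^k}{1+\rho^{2k}}\in[\rho^k,2\rho^k],\qquad
\rho=\rho(\Lambda):=
\frac{\sqrt{\lambda_+}-\sqrt{\lambda_-}}{\sqrt{\lambda_+}+\sqrt{\lambda_-}}.
\end{equation}
The next lemma yields the spectrum and deals with non-normality at the same
time.

\begin{lem}\label{lem:pattern}
Let $\cA$ and $\cP$ be $3\times3$ matrices with the same first column, the same
last row, and a zero in position $(3,1)$. If $\cP$ is invertible, then
$\cQ:=\cA\cP^{-1}$ has the eigenvalues $1$, $1$ and
$\lambda:=\det\cA/\det\cP$, and every polynomial $q$ satisfies
\begin{equation}\label{eq:scalar}
q(\cQ)(I-\cQ)^2=q(\lambda)(I-\cQ)^2 .
\end{equation}
\end{lem}
\begin{proof}
The first column and the last row of $\cA-z\cP$ are multiples of $1-z$, and they
meet in a zero. Hence $(1-z)^2$ divides
$\det(\cA-z\cP)=\det(\cQ-zI)\det\cP$. So two eigenvalues equal $1$, and the
third is $\det\cQ=\lambda$. The Cayley-Hamilton theorem now reads
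$\cQ(I-\cQ)^2=\lambda(I-\cQ)^2$, which implies \eqref{eq:scalar}.
\end{proof}

\section{Spectral analysis of the preconditioner}\label{sec:spectral}
For $\xi\ge0$ the symbols of $\bA$ and $\bP_\bullet$ are
\begin{equation}\label{eq:symbols}
\cA(\xi)=\begin{bmatrix}1&2\xi-c&\xi\\ \tau\xi&1&0\\ 0&\xi&1\end{bmatrix},
\qquad
\cP_\bullet(\xi)=\begin{bmatrix}
1&(1-s_\bullet(\xi))/\delta&0\\
\tau\xi&\delta\xi+s_\bullet(\xi)&0\\
0&\xi&1\end{bmatrix}.
\end{equation}
Using $\tau=\delta^2$, their determinants are
\begin{equation}\label{eq:dets}
a(\xi):=1+\tau(\xi^3-2\xi^2+c\xi),\qquad
p_\bullet(\xi):=(1+\delta\xi)\,s_\bullet(\xi).
\end{equation}
The polynomial $a$ is also the symbol of the unsplit operator of sixth order.

\subsection{Critical timestep widths}\label{sec:critical}
If $c\ge1$, put $\tau^\ast:=\infty$. If $c<1$, that is $\bar\psi^2<-r/3$, put
\[
\tau^\ast:=\frac{27}{2(\sqrt\alpha-1)(\sqrt\alpha+2)^2},\qquad
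\alpha:=4-3c=1-3r-9\bar\psi^2>1 .
\]
The first assertion of the next lemma is \cite[Lemma 3]{PV}.

\begin{lem}\label{lem:critical}
On $[0,\infty)$, the polynomial $a$ has a zero if and only if
$\tau\ge\tau^\ast$, the polynomial $p$ has a zero if and only if $\tau\ge1$, and
$p_\CH$ has no zero.
\end{lem}
\begin{proof}
If $c\ge1$, then $a(\xi)=1+\tau\xi\big((\xi-1)^2+c-1\big)\ge1$. If $c<1$, the
number $\beta:=(2+\sqrt\alpha)/3>1$ satisfies $4\beta-3\beta^2=c$ and
$2\beta^2(\beta-1)=1/\tau^\ast$. Comparing coefficients gives
\[
a(\xi)=1-\tau/\tau^\ast+\tau(\xi-\beta)^2(\xi+2\beta-2),
\]
so the minimum of $a$ on $[0,\infty)$ is $1-\tau/\tau^\ast$. Likewise
$s(\xi)=1-\delta+\delta(\xi-1)^2$ has the minimum $1-\sqrt\tau$, and
$s_\CH\ge1$. Since $a(0)=s(0)=1$, the claims follow by continuity.
\end{proof}

We call $\tau$ \emph{admissible} for $\bP$ if $\tau<\min(1,\tau^\ast)$, and
admissible for $\bP_\CH$ if $\tau<\tau^\ast$.

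\subsection{The asymptotic convergence factor}\label{sec:factor}

\begin{thm}
Let $r,\bar\psi\in\R$ and $\tau>0$, and fix one of the two preconditioners.
\begin{enumerate}
\item[(i)] Whenever $\cP_\bullet(\xi)$ is invertible, the symbol
$\cQ_\bullet(\xi):=\cA(\xi)\cP_\bullet(\xi)^{-1}$ has the eigenvalues
\[
1,\qquad 1,\qquad
\lambda_\bullet(\xi):=
\frac{1+\tau(\xi^3-2\xi^2+c\xi)}{(1+\delta\xi)\,s_\bullet(\xi)} .
\]
\item[(ii)] The symbols $\cA(\xi)$ and $\cP_\bullet(\xi)$ are both invertible
for all $\xi\ge0$ if and only if $\tau$ is admissible. In that case the
eigenvalues in (i) fill a compact interval
$\Lambda_\bullet:=\lambda_\bullet([0,\infty))\subset(0,\infty)$.
\item[(iii)] Let $\tau$ be admissible and $0<L<\infty$. Put
\[
\rho_L:=\rho\big(\lambda_\bullet([0,L])\big)\le\rho(\Lambda_\bullet)<1,\qquad
C_L:=\max_{0\le\xi\le L}\|(I-\cQ_\bullet(\xi))^2\| .
\]
Then for all $k\ge2$
\begin{equation}\label{eq:main}
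\rho_L^{\,k}\;\le\;
\inf_{q\in\Pi_k}\max_{0\le\xi\le L}\|q(\cQ_\bullet(\xi))\|
\;\le\;2\,C_L\,\rho_L^{\,k-2}.
\end{equation}
Thus the asymptotic convergence factor of ideal GMRES on the frequencies
$|\mathbf{k}|^2\le L$ is exactly $\rho_L$.
\end{enumerate}
\end{thm}
\begin{proof}
(i) Apply Lemma \ref{lem:pattern} to \eqref{eq:symbols} and use
\eqref{eq:dets}.

(ii) The equivalence is Lemma \ref{lem:critical}. For admissible $\tau$, the
cubics $a$ and $p_\bullet$ have no zero on $[0,\infty)$, and both have constant
term $1$ and leading coefficient $\tau$. Their quotient is therefore positive
and continuous on $[0,\infty]$, with the value $1$ at both ends.

(iii) The number $q(\lambda_\bullet(\xi))$ is an eigenvalue of
$q(\cQ_\bullet(\xi))$, so \eqref{eq:cheb} gives the lower bound. For the upper
bound let $q\in\Pi_{k-2}$ be the minimizer in \eqref{eq:cheb} for
$\lambda_\bullet([0,L])$. Then $q(z)(1-z)^2$ belongs to $\Pi_k$, and
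\eqref{eq:scalar} gives, for $0\le\xi\le L$,
\[
\|q(\cQ_\bullet)(I-\cQ_\bullet)^2\|
=|q(\lambda_\bullet)|\,\|(I-\cQ_\bullet)^2\|
\le2\rho_L^{\,k-2}C_L.\qedhere
\]
\end{proof}

\begin{rem}
Multiplying out the denominators gives
\begin{align*}
p(\xi)&=\tau\xi^3+(\sqrt\tau-2\tau)\xi^2-\sqrt\tau\,\xi+1,\\
p_\CH(\xi)&=\tau\xi^3+(\sqrt\tau+2\tau^{3/4})\xi^2+(\sqrt\tau+2\tau^{1/4})\xi+1,
\end{align*}
which is the form stated in \cite[Section 6.1]{PV}. The upper bound in
\eqref{eq:main} replaces the pseudospectral estimate of \cite[Section 6.3]{PV},
which is also evaluated on a bounded range of frequencies. By the lower bound,
no such estimate can have a better rate.
\end{rem}

\begin{rem}
The usual bound through the condition number of an eigenvector basis is not
available here. For $\xi\notin\{0,1\}$ the matrix $\cA(\xi)-\cP_\bullet(\xi)$ has
rank two, so the multiple eigenvalue $1$ has a one-dimensional eigenspace.
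Estimate \eqref{eq:main} spends two iterations on this Jordan block.
\end{rem}

\subsection{Finite element matrices}\label{sec:fem}
The constant $C_L$ may grow with $L$. This growth does not affect initial
residuals with vanishing third block, such as that of an Euler step with zero
initial guess.

\begin{cor}
Let $\bM,\bK$ be as in Section \ref{sec:discrete}, let $\tau$ be admissible and
put $\rho:=\rho(\Lambda_\bullet)$. Then the spectrum of $\bQ_\bullet$ lies in
$\Lambda_\bullet$. With exact application of $\bP_\bullet^{-1}$ and without
restarts, the GMRES residuals satisfy
\[
\|\br_k\|\le2\sqrt{\cond(\bM)}\;\rho^{k-2}\,\|(\bI-\bQ_\bullet)^2\br_0\|,
\qquad k\ge2 .
\]
If the third block of $\br_0$ vanishes, the last norm may be replaced by
$\gamma^2\|\br_0\|$, where $\gamma<\infty$ depends only on $\tau$, $c$ and the
choice of the preconditioner.
\end{cor}
\begin{proof}
Let $\bW:=\diag(\bV,\bV,\bV)^\top$. By \eqref{eq:modes} we have
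$\|\bW\|\,\|\bW^{-1}\|=\sqrt{\cond(\bM)}$, and after reordering the unknowns
\[
\bW\bQ_\bullet\bW^{-1}=(\bW\bA\bW^\top)(\bW\bP_\bullet\bW^\top)^{-1}
=\bigoplus_{j=1}^n\cQ_\bullet(\xi_j).
\]
This gives the spectrum. Let $\by:=(\bI-\bQ_\bullet)^2\br_0$, and let
$q\in\Pi_{k-2}$ be the minimizer in \eqref{eq:cheb} for $\Lambda_\bullet$.
Applying \eqref{eq:scalar} to each summand, we obtain
\begin{equation}\label{eq:res}
\|\br_k\|\le\|q(\bQ_\bullet)\by\|\le2\rho^{k-2}\,\|\bW^{-1}\|\,\|\bW\by\|,
\end{equation}
and the first estimate follows.

Now fix $\xi\ge0$ and $b=(b_1,b_2,0)^\top$. The solution of $\cP_\bullet x=b$ has
$x_2=(b_2-\tau\xi b_1)/p_\bullet$ and $x_3=-\xi x_2$. As the first column of
$\cA-\cP_\bullet$ vanishes,
\[
(\cQ_\bullet-I)b=(\cA-\cP_\bullet)x=\frac{b_2-\tau\xi b_1}{p_\bullet}\,u,
\qquad u:=(\cA-\cP_\bullet)(0,1,-\xi)^\top .
\]
The entries of $u$ are polynomials in $\xi$ of degree at most two, and the third
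is zero. Since $p_\bullet$ is a cubic that is positive on $[0,\infty)$, the
number
$\gamma:=\sup_{\xi\ge0}\|u(\xi)\|\sqrt{1+\tau^2\xi^2}/p_\bullet(\xi)$ is finite.
So $I-\cQ_\bullet(\xi)$ maps the plane $b_3=0$ into itself with norm at most
$\gamma$. If the third block of $\br_0$ vanishes, this yields
$\|\bW\by\|\le\gamma^2\|\bW\br_0\|$, which we insert into \eqref{eq:res}.
\end{proof}

For such residuals the mesh and the domain enter the bound only through
$\cond(\bM)$.

\section{A numerical example}\label{sec:example}
For $\tau=0.1$, $r=-0.35$ and $\bar\psi=0$, the computations in
\cite[Section 6.3]{PV} bound the convergence factors of $\cQ$ and $\cQ_\CH$ from
above by about $0.3$ and $0.55$. Such bounds can now be checked by hand. Here
$\tau^\ast\approx2.65$, so $\tau$ is admissible for both preconditioners, and
\[
a(\xi)=1+0.065\,\xi-0.2\,\xi^2+0.1\,\xi^3,\qquad
0.31<\delta<0.32,\qquad \varepsilon<0.57 .
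\]
Comparing coefficients shows that for all $\xi\ge0$ we have $a\le p_\CH$ and
\begin{align*}
2a-p&\ge0.72+0.42\,\xi-0.52\,\xi^2+0.1\,\xi^3
 =0.1\,(\xi-3)^2(\xi+0.8)\ge0,\\
8a-p_\CH&\ge6.048-1.008\,\xi-2.31\,\xi^2+0.7\,\xi^3
 =0.7\,(\xi-2.4)^2(\xi+1.5)\ge0 .
\end{align*}
Moreover $p\ge1-\delta>0.68$ and
$a-p=(0.065+\delta)\xi-\delta\xi^2\le(0.065+\delta)^2/(4\delta)<0.12$. Hence
$\lambda(\xi)\in[\frac12,1.18]$ and $\lambda_\CH(\xi)\in[\frac18,1]$. By the
theorem, the convergence factors are below $0.22$ and $0.48$, respectively, for
every frequency cutoff $L$.

\section{Conclusion and outlook}\label{sec:conclusion}
For constant coefficients, the analysis of both preconditioners reduces to two
determinants. Their zeros give the critical timestep widths, and their quotient
is the only eigenvalue that can differ from $1$. For admissible timestep widths,
the range of this quotient determines the asymptotic convergence factor of
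ideal GMRES.

Like the spectral analysis in \cite{PV}, the proof does not cover variable
mobility, linearization at a non-constant density, or inexact inner solvers. For
a non-constant density and unit mobility, $\bA$ and $\bP_\bullet$ still share
their first block column and last block row. This suggests a starting point for
that case, although the splitting into $3\times3$ blocks is lost.

\end{document}
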